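\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\ri}{\operatorname{ri}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\argmin}{\operatorname{argmin}}
\newcommand{\bx}{\operatorname{box}}
\newcommand{\cv}{\mathbin{\square}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Lnat}{L$^{\natural}$}
\newcommand{\Mnat}{M$^{\natural}$}

\begin{document}

\title{Decomposition of an Integrally Convex Function\\
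into a Convolution of\\
Bounded and Conic Integrally Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Murota and Tamura proved that an integrally convex set is a Minkowski sum of a bounded and a conic integrally convex set. We extend their theorem to functions and bound the size of the bounded part. The recession function of every integrally convex function is shown to be integrally convex. An integrally convex function is a convolution of a bounded and a conic one exactly when its differences between neighboring points take finitely many values. For integer-valued functions this means at most linear growth. In dimension $n\ge2$ the bounded part can be taken within distance $n-2$ of a box containing the vertices, and distance $\lceil (n-2)/2\rceil$ is sometimes necessary, even for sets.
\end{abstract}

{\bf Keywords}: Discrete convex analysis, Integrally convex function, Infimal convolution, Recession function, Minkowski sum, Box-TDI polyhedron.

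\section{Introduction}

A polyhedral convex function is the infimal convolution of a polyhedral function with bounded domain and a positively homogeneous one. For indicator functions this is the representation of a polyhedron as a polytope plus a cone. Our aim is to obtain this decomposition on the integer lattice, within the class of integrally convex functions, and to find out how large the bounded part must be.

Integrally convex functions are due to Favati--Tardella \cite{FT}. They include the \Lnat-convex and \Mnat-convex functions of discrete convex analysis \cite{M}. Their projections and convolutions were studied by Moriguchi--Murota \cite{MM}, their scaling by Moriguchi--Murota--Tamura--Tardella \cite{MMTT}, and their conjugates by Murota--Tamura \cite{MT20}; see \cite{MTs} for a survey. For functions of real variables, decompositions into compact and conic parts are treated by Goberna--Mart\'{\i}nez-Legaz--Todorov \cite{GMT}.

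The closest earlier result is the theorem of Murota--Tamura \cite{MT}: every integrally convex set $S\subseteq\ZZ^n$ can be written as
\begin{equation}\label{STG}
S=T+G
\end{equation}
with a bounded integrally convex set $T$ and a conic integrally convex set $G$. The main step of their proof shows that the characteristic cone of the convex hull of $S$ is box-integer. The set $T$ is then cut out of $S$ by a box. This box is enlarged on each side by the number of generators of the cone, which can be exponential in $n$. We strengthen this theorem in two respects.

First, we pass from sets to functions. Theorem~\ref{THrec} states that the recession function of an arbitrary integrally convex function $f$ is integrally convex. Theorem~\ref{THdec} gives necessary and sufficient conditions for $f$ to be a convolution of a bounded and a conic integrally convex function. Indicator functions satisfy them trivially, which gives \eqref{STG}. The difficulty is that the recession function is a limit of scalings of $f$, and scaling can destroy integral convexity when $n\ge3$ \cite{MMTT}. We therefore prove an exchange property of integrally convex functions that survives scaling. For sets, this also gives a short proof of the kind asked for in the conclusion of \cite{MT}.

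Second, we determine the necessary enlargement of the box up to a factor of two. Theorem~\ref{THupper} shows that $n-2$ suffices, for functions as well as sets. Given Theorem~\ref{THrec}, this follows by the usual rounding of a basic solution, as in Cook--Gerards--Schrijver--Tardos \cite{CGST}. No enlargement is needed in the \Lnat-convex and \Mnat-convex cases, so one might expect a bound independent of $n$. Theorem~\ref{THlower} shows that $\lceil (n-2)/2\rceil$ can be necessary, even for a set whose convex hull has only two vertices.

Section~\ref{SCpre} collects definitions and the known facts that we use. Section~\ref{SCres} states the results, Section~\ref{SCprf} proves them, and Section~\ref{SCcon} lists two open questions.

\section{Preliminaries}\label{SCpre}

We write $U=\{-1,0,+1\}^n$, and $\overline S$ for the convex hull of a set $S$. Functions take values in $\RR\cup\{+\infty\}$ and have a nonempty effective domain $\dom f$. We put $f[-p](x)=f(x)-\ip px$. An {\em integral box} is a set $B=\{x\in\RR^n\mid l\le x\le u\}$ with $l,u\in\ZZ^n$ and $l\le u$. Its enlargement by an integer $r\ge0$ is
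\[
B^{+r}=\{x\in\RR^n\mid l-r\one\le x\le u+r\one\}.
\]
The function $f_B$ equals $f$ in $B$ and $+\infty$ elsewhere. A polyhedron is {\em box-integer} if its intersection with every integral box has only integer vertices.

\subsection{Recession functions}

Let $F$ be a closed convex function on $\RR^n$, and let $F^*(p)=-\inf F[-p]$ be its conjugate. The {\em recession function} of $F$ is
\begin{equation}\label{Hdef}
H(d)=\lim_{\lambda\to\infty}\frac{F(x+\lambda d)-F(x)}{\lambda},
\end{equation}
which does not depend on $x\in\dom F$. Put
\begin{equation}\label{Pidef}
\Pi=\{p\in\RR^n\mid \ip pd\le H(d)\ \ (d\in\RR^n)\},
\end{equation}
and let $\ri\Pi$ be its relative interior. The following facts are in \cite[Theorems 8.5, 13.3, 23.4, 23.5 and Corollary 12.2.2]{R}.

\begin{proposition}\label{PRca}
{\rm (1)} $H$ is closed, convex and positively homogeneous, and its epigraph $\epi H$ is the recession cone of $\epi F$. In particular $F(x+d)\le F(x)+H(d)$.

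\noindent{\rm (2)} $\Pi$ is the closure of the nonempty set $\dom F^*$, and $H(d)=\sup_{p\in\Pi}\ip pd$.

\noindent{\rm (3)} $F[-p]$ has a minimizer for each $p\in\ri\Pi$, and $F(z)=\sup_{p\in\ri\Pi}\{\ip pz-F^*(p)\}$.
\end{proposition}

\subsection{Integrally convex functions}

For $x\in\RR^n$ let $N(x)=\{y\in\ZZ^n\mid \lfloor x\rfloor\le y\le\lceil x\rceil\}$. The {\em local convex extension} of a function $f$ on $\ZZ^n$ is
\begin{equation}\label{ext}
\bar f(x)=\min\Big\{\sum_y\mu_yf(y)\ \Big|\ \sum_y\mu_yy=x,\ \sum_y\mu_y=1,\ \mu\ge0\Big\},
\end{equation}
where $y$ runs over $N(x)\cap\dom f$ and $\min\emptyset=+\infty$. The function $f$ is {\em integrally convex} if $\bar f$ is convex. A set is integrally convex if its indicator function is.

Let $f$ be integrally convex. We use the following direct consequences of \eqref{ext} without further mention. The function $\bar f$ extends $f$, and it is closed because it is polyhedral on each unit cube. Its epigraph is the convex hull of $\epi f$. Each $x\in\dom\bar f$ has a point $y\in N(x)$ with $f(y)\le\bar f(x)$, and $\argmin\bar f=\overline{\argmin f}$. The sets $\dom f$ and, if nonempty, $\argmin f$ are integrally convex. Integral convexity is kept under integer translations, permutations and sign changes of coordinates, addition of affine functions, and restriction to an integral box meeting $\dom f$.

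We also need four known results.

\begin{proposition}\label{PRic}
{\rm (1) (\cite[Section 4.1]{MT20}, \cite[Proposition 2.7]{MTs})} The convex hull of an integrally convex set is a rational box-integer polyhedron. Conversely, a nonempty box-integer polyhedron is the convex hull of its integer points, and these form an integrally convex set.

\noindent{\rm (2) (\cite{FT}, \cite[Theorem 3.21]{M})} If $f$ is integrally convex, $x\in\dom f$, and $f(x)\le f(x+e)$ for all $e\in U$, then $x$ minimizes $f$.

\noindent{\rm (3) (\cite{MM})} If $f$ is integrally convex with bounded domain, then its projection $\varphi(\xi)=\min\{f(x)\mid x\in\ZZ^n,\ (x_1,x_2)=\xi\}$ is integrally convex on $\ZZ^2$.

\noindent{\rm (4) (\cite[Section 3]{MMTT})} An integrally convex function $\varphi$ on $\ZZ^2$ satisfies the parallelogram inequality
\[
\varphi(a,a)+\varphi(b,0)\le\varphi(0,0)+\varphi(a+b,a)\qquad(a,b\in\ZZ,\ a,b\ge0).
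\]
\end{proposition}

An integrally convex function $h$ is called {\em conic} if $h(0)=0$ and $\bar h$ is positively homogeneous. An integrally convex set is conic if its indicator function is, that is, if its convex hull is a cone. Since $N(d)\subseteq U$ whenever $\|d\|_\infty\le1$, a conic $h$ satisfies
\begin{equation}\label{conic}
\bar h(d)=\min\Big\{\sum_e\lambda_eh(e)\ \Big|\ \sum_e\lambda_ee=d,\ \lambda\ge0\Big\},
\end{equation}
where $e$ runs over $U\cap\dom h$. Thus $\epi\bar h$ is a polyhedral cone. The {\em convolution} of two functions on $\ZZ^n$ is
\[
(g\cv h)(z)=\inf\{g(t)+h(z-t)\mid t\in\ZZ^n\}.
\]
For indicator functions it corresponds to the Minkowski sum.

\section{Results}\label{SCres}

From now on $f$ is an integrally convex function on $\ZZ^n$, and $H$ and $\Pi$ are defined by \eqref{Hdef} and \eqref{Pidef} for $F=\bar f$.

\subsection{The conic part}

Let $f^\infty$ be the restriction of $H$ to $\ZZ^n$. Thus, for any $x\in\dom f$,
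\[
f^\infty(d)=\lim_{m\to\infty}\frac{f(x+md)-f(x)}{m}\qquad(d\in\ZZ^n).
\]
Our first main result needs no assumption on $f$ beyond integral convexity.

\begin{theorem}\label{THrec}
For every integrally convex function $f$, the function $f^\infty$ is a conic integrally convex function, and its local convex extension is $H$.
\end{theorem}

By \eqref{conic} it follows that $H$ is polyhedral, even if $\bar f$ is not, and that
\begin{equation}\label{Pi}
\Pi=\{p\in\RR^n\mid \ip pe\le f^\infty(e)\ \ (e\in U\cap\dom f^\infty)\}.
\end{equation}

\begin{remark}
For an indicator function, Theorem~\ref{THrec} says that the characteristic cone of a box-integer polyhedron is box-integer and is generated by vectors in $U$. These are Propositions 3.1 and 3.2 of \cite{MT}. One cannot obtain the theorem by applying those propositions to the epigraph, whose integer points are not integrally convex even for $f(x)=2x$. Applying them to the sets $\argmin f[-p]$ does not help either, since these may all be bounded, as for $f(x)=\sqrt{1+x^2}$.
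\end{remark}

For integer-valued functions the theorem has a dual form in terms of box-totally dual integral (box-TDI) polyhedra \cite[Section 22.4]{S}.

\begin{corollary}\label{COdual}
Let $f$ be an integer-valued integrally convex function.

\noindent{\rm (1)} The function $f[-p]$ has a minimizer for every $p\in\Pi$, and is unbounded below for every $p\notin\Pi$.

\noindent{\rm (2)} $\Pi$ is an integer box-TDI polyhedron. Every nonempty integer box-TDI polyhedron arises in this way from some $f$.
\end{corollary}

In particular, the effective domain $\Pi\cap\ZZ^n$ of the integral conjugate of $f$ is integrally convex. The conjugate itself need not be \cite{MT20}.

\subsection{Decomposition of integrally convex functions}

We call an integral box a {\em core box} of $f$ if it meets every nonempty set of the form $\argmin f[-p]$ with $p\in\RR^n$. A core box of a set $S$ is one of its indicator function. If $\overline S$ has vertices, this is simply an integral box containing all of them. Our second main result characterizes the functions that can be decomposed.

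\begin{theorem}\label{THdec}
For an integrally convex function $f$ the following are equivalent.
\begin{itemize}
\item[\rm(a)] $f=g\cv h$ for an integrally convex function $g$ with bounded domain and a conic integrally convex function $h$.
\item[\rm(b)] The set $\{f(y)-f(x)\mid x,y\in\dom f,\ y-x\in U\}$ is finite.
\item[\rm(c)] $\bar f$ is polyhedral.
\item[\rm(d)] $f$ has a core box.
\end{itemize}
In {\rm(a)} we necessarily have $h=f^\infty$, and every integral box containing $\dom g$ is a core box of $f$. If $f$ is integer-valued, the conditions are also equivalent to each of the following.
\begin{itemize}
\item[\rm(e)] There is a constant $c$ with $f(x)\le c(1+\|x\|_\infty)$ for all $x\in\dom f$.
\item[\rm(e$'$)] $f^\infty(e)<+\infty$ for each $e\in U$ in the characteristic cone of $\overline{\dom f}$.
\end{itemize}
\end{theorem}

For an indicator function the set in (b) is $\{0\}$. Condition (e$'$) concerns only the growth of $f$ along fewer than $3^n$ rays from one point of $\dom f$.

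\begin{remark}
Both hypotheses are needed for the implication from (e) to (c). The function $\sqrt{1+x^2}$ on $\ZZ$ is integrally convex and satisfies (e), but not (c). The indicator function of $\{x\in\ZZ^2\mid x_2\ge x_1^2\}$ is integer-valued, has a convex extension, and satisfies (e), but it has no polyhedral convex extension.
\end{remark}

\subsection{Size of the bounded part}

By Theorem~\ref{THdec}, a box containing the bounded part must be a core box. Conversely, every core box contains a bounded part after a small enlargement.

\begin{theorem}\label{THupper}
Let $B$ be a core box of an integrally convex function $f$, let $k$ be the dimension of $\dom f^\infty$, and put $r=\max\{0,\min\{k-1,n-2\}\}$. Then
\[
f=f_{B^{+r}}\cv f^\infty .
\]
In particular, if $B$ is a core box of an integrally convex set $S$ and $C$ is the characteristic cone of $\overline S$, then $k=\dim C$ and
\[
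S=(S\cap B^{+r})+(C\cap\ZZ^n),
\]
where both summands are integrally convex.
\end{theorem}

The enlargement in \cite[Section 4.3]{MT} is the number of generators of $C$. This is at least $2^{n-1}$ for the box-integer cone $\{x\mid 0\le x_i\le x_n\ (i<n)\}$. The next theorem shows that the linear order in Theorem~\ref{THupper} is the correct one.

\begin{theorem}\label{THlower}
For every $m\ge2$ there is an integrally convex set $S\subseteq\ZZ^{2m-1}$ with the following properties.

\noindent{\rm (1)} $\overline S$ has exactly two vertices, both $\{0,1\}$-vectors, and its characteristic cone has dimension $2m-2$.

\noindent{\rm (2)} In every decomposition \eqref{STG}, the set $T$ contains the point $(1,\ldots,1,m-1,m)$.
\end{theorem}

Here the unit cube is a core box, and it must be enlarged by $m-1$. Let $r(n)$ be the least enlargement that works for all integrally convex functions on $\ZZ^n$ and all their core boxes. Appending a zero coordinate when $n$ is even, we obtain
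\begin{equation}\label{rn}
\Big\lceil\frac{n-2}{2}\Big\rceil\le r(n)\le n-2\qquad(n\ge2).
\end{equation}
The same bounds hold if only sets are considered.

\begin{example}
For $m=2$, the polyhedron $\overline S$ has vertices $(0,0,1)$ and $(1,1,1)$, and its characteristic cone is generated by $(1,0,1)$ and $(0,1,1)$. The point $(1,1,2)$ is half the sum of these four vectors, so it belongs to $S$. Subtracting any nonzero integer vector of the cone takes it out of $S$.
\end{example}

No enlargement is needed for \Lnat-convex or \Mnat-convex functions; see Remark~\ref{RMzero}.

\section{Proofs}\label{SCprf}

The proof of Theorem~\ref{THrec} occupies Sections \ref{SCexc} and \ref{SCrec}. Corollary~\ref{COdual} and Theorem~\ref{THupper} are derived from it, and both are used for Theorem~\ref{THdec}. The proof of Theorem~\ref{THlower} is independent of the others. None of these proofs uses the results of \cite{MT}.

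\subsection{An exchange property}\label{SCexc}

For $x,y\in\RR^n$, let $\bx(x,y)$ be the set of real vectors each of whose coordinates lies between those of $x$ and $y$. We first lift the parallelogram inequality to $n$ dimensions by linear programming duality.

\begin{proposition}\label{PRexc}
Let $x,y\in\dom f$ and $|y_i-x_i|>|y_j-x_j|$. There exist real vectors $x',y'$ such that
\begin{equation}\label{exc}
x',y'\in\bx(x,y),\quad x'+y'=x+y,\quad |x'_i-x_i|=|x'_j-x_j|=|y_j-x_j|,
\end{equation}
and $\bar f(x')+\bar f(y')\le f(x)+f(y)$.
\end{proposition}

\begin{proof}
We may assume that $x=0$, $(i,j)=(1,2)$ and $(y_1,y_2)=(a+b,a)$ with $a,b\ge0$. Put $B=\bx(x,y)$ and
\begin{align*}
X&=\{v\in B\cap\dom f\mid (v_1,v_2)=(a,a)\},\\
Y&=\{w\in B\cap\dom f\mid (w_1,w_2)=(b,0)\}.
\end{align*}
For $p\in\RR^n$, let $\varphi_p$ be the projection of $f_B[-p]$ to the first two coordinates. Proposition~\ref{PRic}(3) and (4) give
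\[
\varphi_p(a,a)+\varphi_p(b,0)\le\varphi_p(0,0)+\varphi_p(a+b,a)\le f[-p](x)+f[-p](y).
\]
Hence the finite sets $X$ and $Y$ are nonempty, and
\[
\sup_{p\in\RR^n}\ \min_{(v,w)\in X\times Y}\{f(v)+f(w)-\ip p{v+w-x-y}\}\le f(x)+f(y).
\]
The left-hand side is the value of the dual of the linear program
\[
\min\Big\{\sum\mu_{vw}(f(v)+f(w))\ \Big|\ \sum\mu_{vw}(v+w)=x+y,\ \sum\mu_{vw}=1,\ \mu\ge0\Big\},
\]
where the sums run over $X\times Y$. The dual is feasible and bounded, so this program has a solution $\mu$ of value at most $f(x)+f(y)$. The vectors $x'=\sum\mu_{vw}v$ and $y'=\sum\mu_{vw}w$ satisfy \eqref{exc}, and the inequality follows from convexity of $\bar f$.
\end{proof}

Condition \eqref{exc} does not refer to the lattice, so it passes to the limit.

\begin{proposition}\label{PRexcH}
Let $x,y\in\dom H$ and $|y_i-x_i|>|y_j-x_j|$. There exist $x',y'$ satisfying \eqref{exc} and $H(x')+H(y')\le H(x)+H(y)$.
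\end{proposition}

\begin{proof}
A translation and an additive constant do not change $H$, so assume $f(0)=0$. For each positive integer $m$, choose $x^m\in N(mx)$ and $y^m\in N(my)$ with
\[
f(x^m)\le\bar f(mx)\le mH(x),\qquad f(y^m)\le\bar f(my)\le mH(y).
\]
Then $x^m/m\to x$ and $y^m/m\to y$. For large $m$, Proposition~\ref{PRexc} applies to $(x^m,y^m)$ and gives a pair $(v^m,w^m)$. The sequence $(v^m/m,w^m/m)$ is bounded. Along a subsequence it converges to a pair $(x',y')$, which satisfies \eqref{exc}.

Fix $\lambda>0$. For large $m\ge\lambda$, convexity and $\bar f(0)=0$ give
\[
\bar f(\lambda v^m/m)+\bar f(\lambda w^m/m)\le\frac\lambda m\big(\bar f(v^m)+\bar f(w^m)\big)\le\lambda\big(H(x)+H(y)\big).
\]
Since $\bar f$ is closed, $\bar f(\lambda x')+\bar f(\lambda y')\le\lambda(H(x)+H(y))$. Divide by $\lambda$ and let $\lambda\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{THrec}}\label{SCrec}

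For $d\in\dom H$ put
\[
L(d)=\{v\in\RR^n\mid H(d+\varepsilon v)+H(d-\varepsilon v)\le2H(d)\ \mbox{ for some }\varepsilon>0\}.
\]
By convexity, the inequality then holds with equality for this and all smaller $\varepsilon$. The set $L(d)$ is closed under scalar multiples and, again by convexity, under midpoints. So it is a linear subspace. It contains $d$ because $H$ is positively homogeneous.

A nonzero vector $v$ of a subspace is {\em elementary} if every vector of the subspace with support in $\supp v$ is a multiple of $v$. The next claim says that $L(d)$ is a regular subspace. The same condition on faces characterizes box-TDI polyhedra (Chervet--Grappe--Robert \cite{CGR}).

\begin{claim}\label{CLreg}
The nonzero components of an elementary vector of $L(d)$ have the same absolute value.
\end{claim}

\begin{proof}
Suppose that $v$ is elementary and $|v_i|>|v_j|>0$. Scale $v$ so that $H(d-v)+H(d+v)\le2H(d)$, and apply Proposition~\ref{PRexcH} to $x=d-v$ and $y=d+v$. By \eqref{exc}, the resulting vectors have the form $x'=d+w$ and $y'=d-w$ with $\supp w\subseteq\supp v$. Since $H(x')+H(y')\le2H(d)$, we have $w\in L(d)$. Thus $u=x'-x=w+v$ belongs to $L(d)$ and has support in $\supp v$. But $|u_i|=|u_j|=2|v_j|>0$, so $u$ is not a multiple of $v$. This is a contradiction.
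\end{proof}

\begin{claim}\label{CLext}
Let $B$ be an integral box and $E=\{(d,\alpha)\mid d\in B,\ \alpha\ge H(d)\}$. Every extreme point of $E$ has the form $(d,H(d))$ with $d\in\ZZ^n$.
\end{claim}

\begin{proof}
An extreme point clearly has the form $(d,H(d))$. Let $I=\{i\mid d_i\in\ZZ\}$. If $v\in L(d)$ vanishes on $I$, then $d\pm\varepsilon v\in B$ for small $\varepsilon>0$. The point $(d,H(d))$ is then the midpoint of the points $(d\pm\varepsilon v,H(d\pm\varepsilon v))$ of $E$, so $v=0$. Hence the coordinate projection $L(d)\to\RR^I$ is injective.

Take a minimal $J\subseteq I$ such that $L(d)\to\RR^J$ is injective. For each $j\in J$, minimality gives $v^j\in L(d)$ that vanishes on $J\setminus\{j\}$ and has $v^j_j=1$. By injectivity, every $v\in L(d)$ satisfies $v=\sum_{j\in J}v_jv^j$. This shows that each $v^j$ is elementary, so $v^j\in U$ by Claim~\ref{CLreg}. Since $d\in L(d)$, we get $d=\sum_{j\in J}d_jv^j\in\ZZ^n$.
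\end{proof}

Now let $d\in\dom H$, and apply Claim~\ref{CLext} to $B=\overline{N(d)}$. The set $E$ is closed and convex, and its recession cone is the upward vertical ray. Therefore $E$ is the sum of this ray and the convex hull of its extreme points \cite[Theorem 18.5]{R}. It follows that $d$ is a convex combination $\sum_y\mu_yy$ of points $y\in N(d)$ with $\sum_y\mu_yH(y)\le H(d)$.

Thus the local convex extension of $f^\infty$ is at most $H$. It is at least $H$ because $H$ is convex. Hence it equals $H$, which is convex and positively homogeneous. This proves Theorem~\ref{THrec}.

\subsection{Proof of Corollary~\ref{COdual}}

(1) For $p\notin\Pi$ the assertion follows from Proposition~\ref{PRca}(2). Let $p\in\Pi$. Choose $p'\in\ri\Pi$ so close to $p$ that $\ip{p'}e>\lceil\ip pe\rceil-1$ for all $e\in U$. By Proposition~\ref{PRca}(3), $f[-p']$ has a minimizer $x$. Since $f$ is integer-valued,
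\[
f(x+e)-f(x)\ge\lceil\ip{p'}e\rceil\ge\ip pe\qquad(e\in U).
\]
By Proposition~\ref{PRic}(2), $x$ minimizes $f[-p]$.

(2) We use two known criteria for a rational polyhedron. It is an integer polyhedron if and only if every finite maximum of an integer linear objective over it is an integer \cite[Corollary 22.1a]{S}. It is box-TDI if and only if the normal cone of each minimal face is box-integer \cite[Lemmas 5 and 6]{CGR}.

A finite value $f^\infty(d)$ is the limit of the nondecreasing integer sequence $f(x+(m+1)d)-f(x+md)$, so it is an integer. By \eqref{Pi} and Proposition~\ref{PRca}(2), $\Pi$ is therefore an integer polyhedron. Its normal cone at $p\in\Pi$ is $\argmin H[-p]$. By Theorem~\ref{THrec}, this is the convex hull of the integrally convex set $\argmin f^\infty[-p]$, and so it is box-integer. Hence $\Pi$ is box-TDI.

Conversely, let $\sigma$ be the support function of a nonempty integer box-TDI polyhedron. Each $d\in\dom\sigma$ lies in a box-integer normal cone $K$, on which $\sigma$ is linear, and $d\in\overline{K\cap N(d)}$. So $\sigma$ is the local convex extension of its restriction $f$ to $\ZZ^n$. This $f$ is integer-valued and integrally convex, and its set $\Pi$ is the given polyhedron.

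\subsection{Proof of Theorem~\ref{THupper}}

Put $V=B\cap\dom f$ and $D=U\cap\dom f^\infty$. For $p\in\ri\Pi$ the function $f[-p]$ has a minimizer, and hence one in $V$. Thus $\bar f^*(p)=\max_{v\in V}\{\ip pv-f(v)\}$ on $\ri\Pi$. The right-hand side is continuous in $p$, so Proposition~\ref{PRca}(3) gives
\[
\bar f(z)=\sup_{p\in\Pi}\ \min_{v\in V}\{f(v)+\ip p{z-v}\}.
\]
By \eqref{Pi} this is a linear program. For $z\in\dom f$, duality shows that $f(z)$ is the minimum of
\[
\sum_{v\in V}\mu_vf(v)+\sum_{e\in D}\lambda_ef^\infty(e)
\]
subject to
\[
\sum_{v\in V}\mu_vv+\sum_{e\in D}\lambda_ee=z,\qquad\sum_{v\in V}\mu_v=1,\qquad\mu,\lambda\ge0.
\]
Take a basic optimal solution and put $x=\sum_v\mu_vv\in B$. By convexity,
\begin{equation}\label{real}
\bar f(x)+\sum_e\lambda_ef^\infty(e)\le f(z).
\end{equation}
Let $s$ and $q$ be the numbers of positive components of $\mu$ and $\lambda$. The corresponding columns are linearly independent, so $s+q\le n+1$ and $q\le k$. We look for $t\in B^{+r}\cap\ZZ^n$ with
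\begin{equation}\label{goal}
f(t)+f^\infty(z-t)\le f(z).
\end{equation}

If $s=1$ or $q=0$, then $x$ is an integer vector. By \eqref{real} and sublinearity of $H$, we can take $t=x$. Otherwise $1\le q\le\min\{k,n-1\}$, and we put
\[
t=z-\sum_e\lfloor\lambda_e\rfloor e=x+\sum_e(\lambda_e-\lfloor\lambda_e\rfloor)e .
\]
This is an integer vector with $\|t-x\|_\infty<q$. Since the bounds of $B$ are integers, $t\in B^{+(q-1)}\subseteq B^{+r}$. Proposition~\ref{PRca}(1) gives
\[
f(t)\le\bar f(x)+\sum_e(\lambda_e-\lfloor\lambda_e\rfloor)f^\infty(e),\qquad
f^\infty(z-t)\le\sum_e\lfloor\lambda_e\rfloor f^\infty(e).
\]
Adding these and using \eqref{real}, we obtain \eqref{goal}.

Hence $f_{B^{+r}}\cv f^\infty\le f$. The reverse inequality holds because $f(z)\le f(t)+f^\infty(z-t)$ for all $z,t\in\ZZ^n$. For the indicator function of $S$, the function $f^\infty$ is the indicator function of $C\cap\ZZ^n$, which is integrally convex by Theorem~\ref{THrec}. This proves Theorem~\ref{THupper}.

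\begin{remark}\label{RMzero}
If $f$ is \Lnat-convex or \Mnat-convex, then $f=f_B\cv f^\infty$ for every core box $B$. To see this, take a subgradient $p$ of $\bar f$ at $z$ and put $P=\argmin\bar f[-p]$. The characteristic cone of $P$ is $C=\{d\mid H(d)=\ip pd\}$. By \eqref{real}, the point $x$ lies in both $P\cap B$ and $z-C$. These are two integer \Lnat-convex polyhedra, or two integer \Mnat-convex polyhedra, so their intersection is an integer polytope \cite[Chapters 4 and 5]{M}. Any integer point $t$ in it satisfies \eqref{goal}.
\end{remark}

\subsection{Proof of Theorem~\ref{THdec}}

(a) $\Rightarrow$ (c). Since $\dom g$ is finite, $\epi f=\epi g+\epi h$. Taking convex hulls gives $\epi\bar f=\epi\bar g+\epi\bar h$. The set $\epi\bar g$ is a polytope plus the vertical ray, and $\epi\bar h$ is a polyhedral cone containing this ray, by \eqref{conic}. So $\epi\bar f$ is a polyhedron with characteristic cone $\epi\bar h$. This proves (c), and also $h=f^\infty$.

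Moreover, let $z$ minimize $f[-p]$, and write $f(z)=g(t)+h(z-t)$. Then $p\in\Pi$, so $h(z-t)\ge\ip p{z-t}$. Since $f(t)\le g(t)$, the point $t\in\dom g$ also minimizes $f[-p]$. Thus every integral box containing $\dom g$ is a core box.

\medskip
(c) $\Rightarrow$ (d). The nonempty sets $\argmin\bar f[-p]$ are projections of faces of $\epi\bar f$, so there are finitely many of them. Choose an integer point in each, and an integral box containing these points.

\medskip
(d) $\Rightarrow$ (a). This follows from Theorems \ref{THrec} and \ref{THupper}.

\medskip
(b) $\Rightarrow$ (c). Let $P=\overline{\dom f}$, which is a polyhedron by Proposition~\ref{PRic}(1). Let $A$ be its affine hull and $q=\dim A$. For $x\in P$, a basic optimal solution of \eqref{ext} gives a simplex $\Delta$ with vertices in $N(x)\cap\dom f$ and with $x$ in its relative interior. The convex function $\bar f$ is at most the affine interpolation of $f$ on $\Delta$, with equality at $x$. Hence equality holds on all of $\Delta$. These simplices form a locally finite family. The union of the $q$-dimensional ones is therefore closed and dense in $P$, so they cover $P$.

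For a $q$-dimensional $\Delta$, let $\ell_\Delta$ be the affine function on $A$ that agrees with $\bar f$ on $\Delta$. By convexity, $\ell_\Delta\le\bar f$ on $A$. The linear part of $\ell_\Delta$ is determined by the $q$ edge vectors at one vertex of $\Delta$, which lie in $U$, and the differences of $f$ along them. By (b) there are finitely many possibilities. Two functions $\ell_\Delta$ with the same linear part coincide, since each lies below $\bar f$ and touches it. Thus $\bar f$ is the maximum of finitely many affine functions on $P$.

\medskip
(c) $\Rightarrow$ (b). The domain of $\bar f$ is covered by the finitely many nonempty sets $\argmin\bar f[-p]$. They are rational polyhedra by Proposition~\ref{PRic}(1). Fix two of them, $P_1$ and $P_2$, possibly equal, and fix $e\in U$. It suffices to show that $f(x+e)-f(x)$ takes finitely many values on the integer points of $R=P_1\cap(P_2-e)$.

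Since $R$ is rational, there is a finite set $X\subseteq R\cap\ZZ^n$ such that each integer point of $R$ is $x+w$, with $x\in X$ and $w$ in the characteristic cone of $R$ \cite[Section 16.2]{S}. The rays from $x$ and from $x+e$ in direction $w$ lie in $P_1$ and $P_2$, respectively. On both rays $\bar f$ is affine, with slope $H(w)$ by \eqref{Hdef}. Hence
\[
f(x+w+e)-f(x+w)=f(x+e)-f(x),
\]
and at most $|X|$ values occur.

\medskip
The implications (c) $\Rightarrow$ (e) $\Rightarrow$ (e$'$) are immediate.

\medskip
(e$'$) $\Rightarrow$ (b), for integer-valued $f$. Let $C$ be the characteristic cone of $\overline{\dom f}$. Theorem~\ref{THrec} and \eqref{conic}, applied to the indicator function of $\dom f$, show that $C$ is generated by $C\cap U$. So $H$ is finite on $C$ by (e$'$). That indicator function satisfies (b), and hence has a core box. By Theorem~\ref{THupper}, $\dom f=T+(C\cap\ZZ^n)$ for a finite set $T\subseteq\dom f$.

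By \eqref{Pi}, $\Pi$ is the sum of a cone and the convex hull of finitely many points $p^1,\ldots,p^m\in\Pi$. Put $\rho(x)=\max_s\ip{p^s}x$. By Proposition~\ref{PRca}(2), $H=\rho$ wherever $H$ is finite. For $t\in T$ and $w\in C\cap\ZZ^n$ we therefore have
\[
f(t+w)\le f(t)+\rho(w)\le\rho(t+w)+f(t)+\rho(-t).
\]
So $f-\rho$ is bounded above on $\dom f$. It is bounded below because each $f[-p^s]$ is, by Corollary~\ref{COdual}(1). Since $\rho$ is Lipschitz continuous, the set in (b) is bounded. It consists of integers, so it is finite. This proves Theorem~\ref{THdec}.

\subsection{Proof of Theorem~\ref{THlower}}

Put $\nu=2m$. Let $M$ be the $\nu\times\nu$ matrix whose rows are, in this order, the characteristic vectors of
\[
\{1,2\},\ \{2,3\},\ \ldots,\ \{\nu-2,\nu-1\},\quad\{2,\ldots,\nu-2\}\cup\{\nu\},\quad\{1,\ldots,\nu\}.
\]
The first $\nu-1$ rows form one of Tucker's minimal obstructions to the consecutive-ones property \cite{T}. We shall use the half-sum of the columns of $M$. Chervet--Grappe--Vall\'ee \cite[Theorem 4.2]{CGV} identify such half-sums as Hilbert basis elements for minimally non-totally unimodular sets of vectors, and the case $\nu=4$ occurs among their examples. What matters here is that $M$ has a row of ones for every $\nu$.

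\begin{claim}\label{CLtu}
$M$ is nonsingular, and deleting any one column leaves a totally unimodular matrix.
\end{claim}

\begin{proof}
Suppose $M\lambda=0$. The first $\nu-2$ rows give $\lambda_j=(-1)^{j-1}\lambda_1$ for $j\le\nu-1$. In particular $\lambda_{\nu-1}=\lambda_1$. The difference of the last two rows gives $\lambda_1+\lambda_{\nu-1}=0$. Hence $\lambda_1=\cdots=\lambda_{\nu-1}=0$, and the last row gives $\lambda_\nu=0$.

If column $\nu$ is deleted, the ones in each row are consecutive. If a column $j<\nu$ is deleted, move column $\nu$ into its place. The ones in each of the first $\nu-2$ rows and in the last row are still consecutive. Row $\nu-1$ has zeros only in columns $1$ and $\nu-1$, which, when present, are at the two ends. So its ones are consecutive too. A $\{0,1\}$-matrix with consecutive ones in each row is totally unimodular \cite[Section 19.3]{S}.
\end{proof}

\begin{claim}\label{CLbox}
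The cone $K=\{M\lambda\mid\lambda\ge0\}$ is box-integer.
\end{claim}

\begin{proof}
Let $x=M\lambda$ be a vertex of $K\cap B$ for an integral box $B$. If all $\lambda_j$ are positive, then $x$ is interior to $K$. It is then a vertex of $B$, and so is an integer vector. If $\lambda_j=0$ for some $j$, then $\lambda$ is a vertex of $\{\lambda\ge0\mid\lambda_j=0,\ M\lambda\in B\}$. By Claim~\ref{CLtu}, $\lambda$ is an integer vector, and so is $x$.
\end{proof}

Define
\[
P=\{x\in\RR^{\nu-1}\mid(1,x)\in K\},\qquad S=P\cap\ZZ^{\nu-1}.
\]
By Claim~\ref{CLbox}, $P$ is box-integer. Hence $S$ is integrally convex and $\overline S=P$. The columns of $M$ have the form $(1,c^1),(1,c^2),(0,c^3),\ldots,(0,c^\nu)$, and they are linearly independent. Thus the vertices of $P$ are the $\{0,1\}$-vectors $c^1$ and $c^2$. Its characteristic cone $C$ is generated by $c^3,\ldots,c^\nu$ and has dimension $\nu-2$. This proves (1).

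Let $z=(1,\ldots,1,m-1,m)\in\ZZ^{\nu-1}$. Since $(1,z)=M(\frac12\one)$, we have $z\in S$. Consider a decomposition $S=T+G$ as in \eqref{STG}. Then $T\subseteq S$ because $0\in G$, and $G\subseteq C$ because $P=\overline T+\overline G$ with $\overline G$ a cone. Write $z=t+w$ with $t\in T$ and $w\in G$. There are $\lambda,\lambda'\ge0$ with
\[
(0,w)=M\lambda,\qquad(1,t)=M\lambda'.
\]
Since $M$ is nonsingular, $\lambda+\lambda'=\frac12\one$, so $0\le\lambda\le\frac12\one$. The first row gives $\lambda_1=\lambda_2=0$. The remaining columns form a totally unimodular matrix of full column rank, and $w$ is an integer vector, so $\lambda$ is an integer vector. Hence $\lambda=0$ and $z=t\in T$. This proves (2).

\section{Conclusion}\label{SCcon}

We have not closed the factor of two in \eqref{rn}. The two bounds agree for $n\le3$, and we expect the lower one to be the true value. A second question concerns integer-valued integrally convex functions of more than linear growth, for which Theorem~\ref{THdec} rules out a bounded part. We do not know whether such a function can always be written as $g\cv f^\infty$ with an integrally convex $g$ that grows superlinearly in every direction.

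\end{document}
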